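# On the Adaptive Estimation of the Conditional Mode: Attainable Rates and a Threshold at the Quadratic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note studies the estimation of a conditional mode on $[0,1]^d$ when two regularities are unknown: the Besov regularity $(\beta,p)$ of the mode function, with $\beta>d/p$, and the Hölder regularity $s\ge2$ of the conditional density in the response. We assume a bounded mode, a quadratic peak, and a design density bounded away from zero and infinity. No smoothness of the conditional density in the covariate is imposed. For every $L_r$ risk, $1\le r\le\infty$, and every collection of such classes, we determine, up to logarithmic factors, all the families of polynomial rates that a single estimator can attain. Over the whole scale, adaptation is possible if and only if $r\le2$; for $r>2$ it costs a power of the sample size. In the uniform risk, it is possible exactly when the pairs $(\beta-d/p,s)$ are totally ordered. For $r\le2$, one estimator attains the minimax order without logarithmic loss.

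**Keywords:** conditional mode estimation; adaptive estimation; minimax rates; Besov spaces; wavelet estimation

**MSC:** 62G05; 62G08; 62G20; 62C20

## 1. Introduction

We observe independent copies $(X_i,Y_i)$, $1\le i\le 2n$, of a vector $(X,Y)$ with values in $D\times\mathbb R$, where $D=[0,1]^d$. Let $f(\cdot\mid x)$ be the conditional density of $Y$ given $X=x$. The object of interest is the conditional mode

$$\Theta(x)=\arg\max_{y\in\mathbb R}f(y\mid x).$$

Kernel estimators of $\Theta$ are studied in [1–3], and estimators that maximize a smoothed density of the residuals in [4–6]. Their accuracy depends on two regularities, that of $x\mapsto\Theta(x)$ and that of $y\mapsto f(y\mid x)$. For instance, the local polynomial estimator of [5] has one bias term and one bandwidth for each, and their data-driven choice is raised there as a problem. Bouzebda and Chesneau [7] obtained almost sure rates for a linear wavelet estimator under Besov assumptions on the joint and marginal densities. They discussed the uniform risk and left fully adaptive estimation open.

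Related results suggest that adaptation should be cheap. For the mode of a single density, the rates are given in [8,9], and adaptation costs at most a logarithm [10,11]. Density estimators can adapt to several directional regularities at once in the uniform risk [12]. In regression with one-sided errors, one can adapt to both the regression function and the error law [13]. We show that the conditional mode behaves differently.

Suppose that $\Theta\in B^\beta_{p,\infty}$ and that each $f(\cdot\mid x)$ is $s$-Hölder with a quadratic peak; the precise assumptions, including those on the design, are in Section 3.1. The parameter $\lambda=(\beta,p,s)$ ranges over

$$\Lambda_0=\{(\beta,p,s):\ 1\le p\le\infty,\ d/p<\beta<\infty,\ 2\le s<\infty\}.$$

We set

$$\gamma=\beta-\frac dp,\qquad \nu=2+\frac3{s-1}\in(2,5],\qquad e_r(\gamma,\nu)=\frac{\gamma+d/r}{\nu\gamma+d},$$

and use primes for the quantities attached to a second parameter $\lambda'$. Our main result states that, for any $\Lambda\subset\Lambda_0$, one estimator attains the $L_r$ rates $n^{-\rho(\lambda)}$, $\lambda\in\Lambda$, up to logarithms, if and only if

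$$\rho(\lambda)\le\frac{\beta}{\nu\beta+d}\quad\text{for all }\lambda\in\Lambda,\tag{1}$$

$$\min\{\rho(\lambda),\rho(\lambda')\}\le e_r(\gamma',\nu)\quad\text{for all }\lambda,\lambda'\in\Lambda.\tag{2}$$

For a single class, this gives the minimax exponent

$$\rho_r(\lambda)=\min\Big\{\frac{\beta}{\nu\beta+d},\ e_r(\gamma,\nu)\Big\},$$

with a dense zone and a sparse zone, as in [14]. For two classes, (2) combines the mode regularity of one with the density regularity of the other. As an example, take $d=1$ and $p=r=\infty$. The classes $(\beta,s)=(2,3)$ and $(1,4)$ both have exponent $1/4$, but their union has exponent $2/9$. Conflicts of this kind occur in $\Lambda_0$ for every $r>2$ and for no $r\le2$.

Polynomial costs of adaptation are known for linear functionals [15], where the between-class modulus of continuity was used to describe them, and for bandits [16]. Our two-point bound follows the idea of [15]. The upper bounds use Lepski's method [17,18] and selection by pairwise tests [19]. The new step is a test, localized on a level set of the difference of two candidates, which shows that (2) is the only obstruction to adaptation. We know of no earlier impossibility result or characterization of this kind for the conditional mode.

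Section 2 constructs the main estimator. Section 3 contains the assumptions and the characterization. Section 4 proves an oracle inequality for the quadratic risk, and Section 5 concludes.

## 2. Estimation Procedures

Throughout, $n\ge3$ and $\ell=\lceil\log n\rceil$. We write $|A|$ for the Lebesgue measure of $A$, $\|\cdot\|_r$ for the norm of $L_r(D)$, $P_X$ for the law of $X$, and $\|\cdot\|_X$ for the norm of $L_2(P_X)$. Constants $c,C>0$ may change from line to line. They depend only on $d$, $r$ and the parameters of the classes, as does the threshold implicit in "for large $n$".

### 2.1. Multiresolution Analysis

In the response variable we use Meyer's scaling function $\phi$ and wavelet $\psi$ [20]. Both are real Schwartz functions, and all the moments of $\psi$ vanish. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and

$$K_j(y,u)=\sum_{k\in\mathbb Z}\phi_{j,k}(y)\phi_{j,k}(u).$$

Orthonormality and the decay of $\phi$ and $\phi'$ give

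$$|K_j|\le C2^j,\qquad\int\{K_j(y,u)-K_j(y,v)\}^2dy\le C2^{3j}(u-v)^2.\tag{3}$$

Let $q\in L_2(\mathbb R)$ lie in a Hölder ball of order $s>1$. Its wavelet coefficients at level $i$ are bounded by $C2^{-i(s+1/2)}$. Differentiating its expansion term by term, we see that $q_j(u)=\int K_j(y,u)q(y)dy$ satisfies

$$\sup_u|(q_j-q)'(u)|\le C2^{-j(s-1)}.\tag{4}$$

In the covariate we use piecewise polynomials. Let $\mathcal D_k$, $k\ge0$, be the nested partitions of $D$ into dyadic cubes of side $2^{-k}$, and let $Q_k(x)\in\mathcal D_k$ be the cube containing $x$. Let $\Pi$ be the space of polynomials of degree at most $\ell$ in each variable, and set

$$\operatorname{osc}(\theta,Q)=\min_{R\in\Pi}\sup_Q|\theta-R|.$$

For $R\in\Pi$ and $Q\in\mathcal D_k$, Markov's polynomial inequality bounds each partial derivative of $R$ on $Q$ by $2\ell^22^k\sup_Q|R|$. Hence

$$\big|\{x\in Q:|R(x)|\ge\tfrac34\sup\nolimits_Q|R|\}\big|\ge(8d\ell^2)^{-d}|Q|.\tag{5}$$

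For $\gamma\ge0$, let $\mathcal H(\gamma)$ be the set of continuous $\theta:D\to[-1,1]$ such that $\operatorname{osc}(\theta,Q)\le\ell2^{-k\gamma}$ for all $k\ge0$ and $Q\in\mathcal D_k$. These sets decrease as $\gamma$ increases.

### 2.2. Main Estimator

For a function $\theta$ and a set $A\subset D$, define the contrast

$$\hat G_j(\theta;A)=\frac1n\sum_{i=1}^nK_j(Y_i,\theta(X_i))\mathbf 1_A(X_i).$$

Let $\tilde G_j$ be the same contrast computed from the second half of the sample. For $0<\eta\le1$ and $\mu\in(2,5]$, let $j(\eta,\mu)$ be the smallest integer $j\ge0$ with $2^{3j}\ge\eta^{2-\mu}$. Since $s-1=3/(\nu-2)$, this level satisfies

$$2^{3j}\le8\eta^{2-\mu},\qquad\text{and}\qquad2^{-j(s-1)}\le\eta\ \text{ if }\mu\ge\nu.\tag{6}$$

Fix $r\in[2,\infty]$, a set $\Lambda\subset\Lambda_0$, and target exponents $\rho:\Lambda\to(0,1/2]$.

**Step 1: pilots.** Let $\mu$ range over $\{2+i/\ell:1\le i\le3\ell\}$. Let $k_n$ be the largest $k$ with $2^{kd}\le n$, and put $\sigma_k=(2^{kd}/n)^{1/\mu}$. For $k\le k_n$ and $Q\in\mathcal D_k$, fix a $1/n$-net of $\{R\in\Pi:\sup_Q|R|\le2\}$ for the uniform norm on $Q$, contained in this set and with at most $(1+4n)^{(\ell+1)^d}$ elements. Let $\hat R_Q$ maximize $\hat G_{j(\sigma_k,\mu)}(\cdot\,;Q)$ over the net.

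Write $\hat R_k(x)=\hat R_{Q_k(x)}(x)$. The pilot is $\hat\theta_\mu(x)=\hat R_{\hat k(x)}(x)$, where $\hat k(x)$ is the smallest $k\le k_n$ such that

$$|\hat R_k(x)-\hat R_{k'}(x)|\le4\ell^{2d+1}\sigma_{k'}\quad\text{for all }k\le k'\le k_n.$$

**Step 2: candidates.** For each $t\in\{1/\ell,2/\ell,\dots\}$ such that $\Lambda_t=\{\lambda\in\Lambda:\rho(\lambda)\ge t\}$ is nonempty, put

$$\gamma_t=\inf_{\Lambda_t}\gamma,\qquad\nu_t=\sup_{\Lambda_t}\nu.$$

Choose $u_{\mu,t}\in\mathcal H(\gamma_t)$ whose $L_r$ distance to $\hat\theta_\mu$ is within $1/n$ of the infimum. We call $u_{\mu,t}$ a candidate with *label* $t$. There are at most $3\ell^2$ candidates. Each pilot ranges over a finite set of functions, so these choices are measurable.

**Step 3: tests.** Consider two candidates $u,v$, and let $t$ be the smaller of their labels. They are tested against each other if and only if

$$\|u-v\|_r>\ell^{2d+5}n^{-t}.\tag{7}$$

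If $r<\infty$, let $\delta$ maximize $\delta\,|\{|u-v|>\delta\}|^{1/r}$ over $\{1,1/2,1/4,\dots\}$. If $r=\infty$, let $\delta=\|u-v\|_\infty/2$. Put

$$A=\{|u-v|>\delta\},\qquad j=j(\delta/\ell,\nu_t).$$

The candidate with the smaller value of $\tilde G_j(\cdot\,;A)$ loses, with ties broken by a fixed rule.

The estimator $\hat\Theta$ is a candidate of largest label among those that lose no test. If there is none, we set $\hat\Theta=0$.

## 3. Assumptions and Main Results

### 3.1. Assumptions

For $\lambda\in\Lambda_0$ and $L\ge1$, let $\mathcal P(\lambda,L)$ be the set of laws that satisfy the following conditions.

**(A.1)** For all $x$, we have $|\Theta(x)|\le1$ and $f(\Theta(x)\mid x)-f(y\mid x)\ge(y-\Theta(x))^2/L$ for $|y|\le2$.

**(A.2)** For all $x$, the derivatives of $f(\cdot\mid x)$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

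**(A.3)** $\Theta$ belongs to the Besov ball $B^\beta_{p,\infty}(L)$ defined in Appendix A.

**(A.4)** $X$ has a density on $D$ with values in $[1/L,L]$.

The conditional densities may be skewed, heavy-tailed or multimodal, and their shape may depend on $x$ in any measurable way.

We call $\rho:\Lambda\to(0,\infty)$ *attainable in $L_r$* if one sequence of estimators has maximal $L_r$ risk at most $n^{-\rho(\lambda)+o(1)}$ over $\mathcal P(\lambda,L)$, for every $\lambda\in\Lambda$ and every $L$.

### 3.2. Auxiliary Results

The first lemma applies to both $\hat G_j$ and $\tilde G_j$. Its constants depend only on $s$ and $L$.

**Lemma 1.** *Suppose that (A.1) and (A.2) hold. There is $C_0\ge1$ with the following property. Let $\mathcal F$ be a countable family of measurable functions from a measurable set $A$ to $[-2,2]$, with weights satisfying $\sum_{\theta\in\mathcal F}e^{-\Delta(\theta)}\le1$. Let $j\ge0$ and $\kappa\ge C_02^{3j}/n$. With probability at least $1-2n^{-4}$, every maximizer $\hat\theta$ of $\hat G_j(\theta;A)-\kappa\Delta(\theta)$ satisfies, for all $\theta\in\mathcal F$,*

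$$\|(\hat\theta-\Theta)\mathbf 1_A\|_X^2\le C\Big\{\|(\theta-\Theta)\mathbf 1_A\|_X^2+\kappa\Delta(\theta)+P_X(A)2^{-2j(s-1)}+\frac{2^{3j}\ell}n\Big\}.$$

*If $\mathcal F$ has $M$ elements, the same holds for the maximizers of $\hat G_j(\cdot\,;A)$, with $2^{3j}(\log M)/n$ in place of $\kappa\Delta(\theta)$.*

**Proof.** Maximizers exist because the contrast is bounded and $\Delta$ has finite sublevel sets. Put

$$a(\theta)=\|(\theta-\Theta)\mathbf 1_A\|_X,\qquad T_\theta=\{K_j(Y,\Theta(X))-K_j(Y,\theta(X))\}\mathbf 1_A(X).$$

The derivative of $f(\cdot\mid x)$ is $L$-Lipschitz and vanishes at $\Theta(x)$. Together with (A.1), this gives

$$a(\theta)^2/L\le\mathbb E\big[\{f(\Theta(X)\mid X)-f(\theta(X)\mid X)\}\mathbf 1_A(X)\big]\le La(\theta)^2/2.$$

By (4) and the Cauchy–Schwarz inequality, $\mathbb ET_\theta$ differs from this expectation by at most $C2^{-j(s-1)}P_X(A)^{1/2}a(\theta)$.

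By (3), we have $|T_\theta|\le C2^j$ and $\mathbb ET_\theta^2\le C2^{3j}a(\theta)^2$. Put $z_\theta=4\ell+\Delta(\theta)$ and let $\bar T_\theta$ be the empirical mean. Bernstein's inequality and a union bound show that, with probability at least $1-2n^{-4}$, for all $\theta$,

$$|\bar T_\theta-\mathbb ET_\theta|\le C\{a(\theta)(2^{3j}z_\theta/n)^{1/2}+2^jz_\theta/n\}.$$

On this event, for a suitable $C_0$,

$$\frac{a(\theta)^2}{2L}-\xi(\theta)\le\bar T_\theta\le La(\theta)^2+\xi(\theta),\qquad\xi(\theta)=C_0\Big\{P_X(A)2^{-2j(s-1)}+\frac{2^{3j}z_\theta}n\Big\}.$$

Insert these bounds in $\bar T_{\hat\theta}+\kappa\Delta(\hat\theta)\le\bar T_\theta+\kappa\Delta(\theta)$. The penalty absorbs the part of $\xi(\hat\theta)$ that contains $\Delta(\hat\theta)$, and the first claim follows. For the second, take $\Delta\equiv\log M$ and $\kappa=C_02^{3j}/n$. $\square$

The next lemma shows that a pilot tuned to the right $s$ adapts to $(\beta,p)$.

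**Lemma 2.** *Suppose that (A.1)–(A.4) hold and that $\nu\le\mu\le\nu+1/\ell$. For large $n$, with probability at least $1-4n^{-3}$,*

$$\|\hat\theta_\mu-\Theta\|_r\le C\ell^{2d+2}n^{-\rho_r(\lambda)}.$$

**Proof.** Let $Q\in\mathcal D_k$ with $k\le k_n$, and let $R_Q\in\Pi$ be a best uniform approximation of $\Theta$ on $Q$. Since $\operatorname{osc}(\Theta,Q)\le1$, we have $\sup_Q|R_Q|\le2$. Use Lemma 1, (6) and (A.4), together with $\sigma_k^{2-\mu}/n=|Q|\sigma_k^2$ and $1/n\le\sigma_k$. We obtain

$$\int_Q(\hat R_Q-R_Q)^2\le C|Q|\{\operatorname{osc}(\Theta,Q)^2+\ell^{d+1}\sigma_k^2\}.$$

There are at most $2n$ cubes, so this holds for all of them with probability at least $1-4n^{-3}$. By (5), for large $n$,

$$\sup_Q|\hat R_Q-\Theta|\le\ell^{2d+1}\{\operatorname{osc}(\Theta,Q)+\sigma_k\}.$$

Put $E_k=\{x:\operatorname{osc}(\Theta,Q_k(x))>\sigma_k\}$. These sets decrease with $k$. For large $n$, $E_{k_n}$ is empty, by Lemma A1 and $\sigma_{k_n}\ge2^{-d/2}$. Let $k^*(x)$ be the first $k$ with $x\notin E_k$. For $k\ge k^*(x)$, the error of $\hat R_k(x)$ is at most $2\ell^{2d+1}\sigma_k$. Thus $\hat k(x)\le k^*(x)$, and

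$$|\hat\theta_\mu(x)-\Theta(x)|\le6\ell^{2d+1}\sigma_{k^*(x)}\le6\ell^{2d+1}\Big\{n^{-1/\mu}+2^d\sum_{k<k_n}\sigma_k\mathbf 1_{E_k}(x)\Big\}.\tag{8}$$

Suppose that $E_k\ne\emptyset$ and put $h=2^{-k}$. Since $E_k$ is a union of cubes of $\mathcal D_k$, we can write $|E_k|=h^{d\tau}$ with $\tau\in[0,1]$. Let $\beta_\tau=\beta-d\tau/p$. Lemma A1 gives $\sigma_k\le Ch^{\beta_\tau}$, so that $1/n=\sigma_k^\mu h^d\le Ch^{\mu\beta_\tau+d}$. Considering the two possible signs of $1/\mu-\tau/r$, we get

$$\sigma_k|E_k|^{1/r}=n^{-1/\mu}h^{-d(1/\mu-\tau/r)}\le n^{-1/\mu}+Cn^{-(\beta_\tau+d\tau/r)/(\mu\beta_\tau+d)}.$$

The last exponent is a ratio of affine functions of $\tau$ with positive denominator, so it is monotone in $\tau$. Its values at $\tau=0$ and $\tau=1$ are $\beta/(\mu\beta+d)$ and $e_r(\gamma,\mu)$. Both of these, and also $1/\mu$, are at least $(\nu/\mu)\rho_r(\lambda)\ge\rho_r(\lambda)-1/\ell$. Since $n^{1/\ell}\le e$ and $k_n\le2\ell$, the claim follows from (8). $\square$

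The third lemma is deterministic. It turns condition (2) into a lower bound on the information available to the tests.

**Lemma 3.** *Let $r\ge2$, $\gamma\ge0$, $\mu\in(2,5]$ and $0<t\le\min\{1/\mu,e_r(\gamma,\mu)\}$. Let $u,v\in\mathcal H(\gamma)$ satisfy (7), and define $\delta$ and $A$ as in Step 3. For $n\ge n_0(d,r)$,*

$$W:=\delta|A|^{1/r}\ge\ell^{2d+4}n^{-t}/8,\qquad n|A|\delta^\mu\ge\ell^5.$$

**Proof.** Put $w=u-v$. The first inequality is immediate if $r=\infty$. If $r<\infty$, we have $|w|\le2\sum_{i\ge0}2^{-i}\mathbf 1\{|w|>2^{-i}\}$, and therefore

$$\|w\|_r\le2\sum_{i\ge0}\min(W,2^{-i})\le4\ell W+4/n.$$

The first inequality then follows from (7) and $t\le1/2$.

Put $\eta=\delta$ if $r<\infty$, and $\eta=2\delta$ if $r=\infty$. In both cases,

$$\max|w|\ge\eta,\qquad|\{|w|>\eta/2\}|\le C_r|A|.$$

Here $C_\infty=1$, and $C_r=2^r$ for finite $r$, by the maximality of $\delta$. Define

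$$\bar\delta=\delta/(16\ell),\qquad\bar m=\min\{1,\ C_r(16d\ell^2)^d|A|\}.$$

We claim that $\bar\delta\le\bar m^{\gamma/d}$. This is clear if $\gamma=0$. Otherwise, let $k$ be the smallest integer with $2\ell2^{-k\gamma}\le\eta/8$. Then $k\ge1$ and $\bar\delta\le2^{-(k-1)\gamma}$. Take $Q\in\mathcal D_k$ containing a point where $|w|\ge\eta$. Some $R\in\Pi$ is within $\eta/8$ of $w$ on $Q$, so $\sup_Q|R|\ge7\eta/8$. By (5), we have $|w|\ge17\eta/32>\eta/2$ on a set of measure at least $(8d\ell^2)^{-d}2^{-kd}$. Hence $2^{-(k-1)d}\le\bar m$, which proves the claim.

The two upper bounds on $t$ now give

$$\frac{\bar\delta\,\bar m^{1/r}}{(\bar m\bar\delta^\mu)^t}=\bar\delta^{1-\mu t}\bar m^{1/r-t}\le\bar m^{\{\gamma+d/r-t(\mu\gamma+d)\}/d}\le1.$$

Consequently, $(\bar m\bar\delta^\mu)^t\ge W/(16\ell)\ge\ell^{2d+2}n^{-t}$ for large $n$. Since $1/t\ge2$, we obtain $n\bar m\bar\delta^\mu\ge\ell^{4d+4}$. It follows that $n|A|\delta^\mu\ge c\ell^{2d+4}\ge\ell^5$. $\square$

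The last lemma moves the mode of a Gaussian density at a small cost. Let $g$ be the standard normal density. Let $\Psi$ be an odd $C^\infty$ function supported in $[-1,1]$, with $\Psi'(0)=1$.

**Lemma 4.** *For $s\ge2$, there are constants $B\ge1$, $\delta_0>0$ and $L_0$ such that the following holds. Let $0<\delta\le\delta_0$, $b=B\delta^{1/(s-1)}$ and $m,\theta\in[0,\delta]$. Then*

$$f_{m,\theta}(y)=g(y-m)-g'(\theta-m)\,b\,\Psi\Big(\frac{y-\theta}b\Big)$$

*is a log-concave density with mode $\theta$, and it satisfies (A.1) and (A.2) with $L=L_0$. Its Kullback–Leibler divergence from $f_{m,m}=g(\cdot-m)$ is at most $C\delta^\nu$.*

**Proof.** The perturbation $w=f_{m,\theta}-g(\cdot-m)$ has integral zero, and $\sup|w^{(i)}|\le C_i\delta b^{1-i}$ for all $i$. If $b\le1$, its derivatives of order at most $s$ and its Hölder constant of order $s$ are therefore bounded by $C\delta b^{1-s}=CB^{1-s}$.

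Take $B$ large, and then $\delta_0$ so small that $\delta,b\le1/4$. Then $w$ vanishes outside $[-1/2,1/2]$. On this interval, $f_{m,\theta}\ge c$ and $f_{m,\theta}''\le-c$. Moreover $f_{m,\theta}'(\theta)=0$. This proves log-concavity, (A.1) and (A.2). Finally, the divergence is at most $\int w^2/g(\cdot-m)\le C\delta^2b^3\le C\delta^\nu$. $\square$

### 3.3. Main Result

**Theorem 1.** *Let $1\le r\le\infty$, $\Lambda\subset\Lambda_0$ and $\rho:\Lambda\to(0,\infty)$. Then $\rho$ is attainable in $L_r$ if and only if (1) and (2) hold. More precisely:*

*(a) Under (1) and (2), the estimator of Section 2.2, constructed with $\max(r,2)$ in place of $r$, satisfies*

$$\sup_{\mathcal P(\lambda,L)}\mathbb E\|\hat\Theta-\Theta\|_r\le C(\log n)^{2d+5}n^{-\rho(\lambda)}\quad\text{for all }\lambda\in\Lambda,\ L\ge1.$$

*(b) Let $\lambda,\lambda'\in\Lambda_0$, and let $L$ be large enough, depending on $\lambda,\lambda',d$. For large $n$, every estimator $T$ satisfies*

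$$\sup_{\mathcal P(\lambda,L)}\mathbb E\|T-\Theta\|_r\ge cn^{-\beta/(\nu\beta+d)},\qquad\sup_{\mathcal P(\lambda,L)\cup\mathcal P(\lambda',L)}\mathbb E\|T-\Theta\|_r\ge cn^{-e_r(\gamma',\nu)}.$$

**Proof.** The equivalence follows from (a) and (b).

*Proof of (a).* Since $e_2(\gamma',\nu)\ge1/\nu$, condition (1) implies (2) with $r=2$. We may therefore assume that $r\ge2$. By (1), (2) and the continuity of $e_r$ on $[0,\infty)\times[2,5]$, every label satisfies

$$t\le\min\{1/\nu_t,\ e_r(\gamma_t,\nu_t)\}.\tag{9}$$

Fix $\lambda\in\Lambda$ and a law in $\mathcal P(\lambda,L)$, and let $n$ be large. Put $t^*=\lfloor\ell\rho(\lambda)\rfloor/\ell>0$. Let $\mu$ be the smallest grid value with $\mu\ge\nu$, and set $u^*=u_{\mu,t^*}$.

By Lemma A1, $\Theta\in\mathcal H(\gamma)\subset\mathcal H(\gamma_{t^*})$. By (1), and (2) with $\lambda'=\lambda$, we have $t^*\le\rho_r(\lambda)$. Thus, on the event of Lemma 2,

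$$\varepsilon:=\|u^*-\Theta\|_r\le2\|\hat\theta_\mu-\Theta\|_r+1/n\le C\ell^{2d+2}n^{-t^*}.\tag{10}$$

Condition on the first half of the sample and suppose that (10) holds. Consider a test between $u^*$ and a candidate $v$, and let $t\le t^*$ be the smaller label. Both candidates belong to $\mathcal H(\gamma_t)$, so by (9) Lemma 3 applies with $(\gamma_t,\nu_t)$. Also $\nu_t\ge\nu$, because $\lambda\in\Lambda_t$.

Apply Lemma 1 to $\tilde G_j$, the set $A$ and the family $\{u^*,v\}$. Suppose that its event occurs and that $u^*$ loses. Since $|u^*-v|>\delta$ on $A$, the triangle inequality, (6), (A.4) and Hölder's inequality give

$$\delta^2|A|\le C\Big\{|A|^{1-2/r}\varepsilon^2+|A|\frac{\delta^2}{\ell^2}+\Big(\frac\delta\ell\Big)^{2-\nu_t}\frac\ell n\Big\}.$$

Divide by $\delta^2|A|$, and use $\nu_t\le5$, (10) and Lemma 3:

$$1\le C\Big\{\frac{\varepsilon^2}{W^2}+\frac1{\ell^2}+\frac{\ell^4}{n|A|\delta^{\nu_t}}\Big\}\le\frac C\ell.$$

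This is impossible for large $n$. Hence, with probability at least $1-4n^{-3}-6\ell^2n^{-4}\ge1-n^{-2}$, inequality (10) holds and $u^*$ loses no test.

On this event, $\hat\Theta$ has label at least $t^*$. It was not tested against $u^*$, since neither of them loses. By (7) and (10),

$$\|\hat\Theta-\Theta\|_r\le\ell^{2d+5}n^{-t^*}+\varepsilon\le C\ell^{2d+5}n^{-\rho(\lambda)}.\tag{11}$$

Outside this event the loss is at most $2$. This proves (a).

*Proof of (b).* Let $X$ be uniform on $D$. Fix a nonzero $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. We use Lemma 4 with the parameter $s$ of $\lambda$.

For the first bound, divide $D$ into $N^d$ cubes of side $h=1/N$, with lower corners $x_i$. Put $\delta=h^\beta$ and

$$\theta_\omega(x)=\delta\sum_i\omega_i\chi\Big(\frac{x-x_i}h\Big),\qquad\omega\in\{0,1\}^{N^d}.$$

By Lemma 4 and inequality (13) of Appendix A, the laws with conditional densities $f_{0,\theta_\omega(x)}$ belong to $\mathcal P(\lambda,L)$. Changing one coordinate from $0$ to $1$ gives a divergence of at most $Cnh^{d+\nu\beta}$ between the laws of the samples. This is at most $1/2$ for a suitable $N\asymp n^{1/(\nu\beta+d)}$. Pinsker's inequality and Assouad's lemma [21] bound the maximal $L_1$ risk below by $c\delta$. The bound extends to $L_r$, since $\|\cdot\|_r\ge\|\cdot\|_1$.

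For the second bound, put $h=c_1n^{-1/(\nu\gamma'+d)}$, $\delta=h^{\gamma'}$ and $\theta(x)=\delta\chi(x/h)$. Let $P_0$ and $P_1$ have the conditional densities

$$g(y-\theta(x))\qquad\text{and}\qquad f_{\theta(x),0}(y).$$

Under $P_0$ the errors are Gaussian and the mode is $\theta$, so $P_0\in\mathcal P(\lambda',L)$ by (13). Under $P_1$ the mode is identically zero, so $P_1\in\mathcal P(\lambda,L)$ by Lemma 4.

The two densities agree wherever $\theta(x)=0$. The divergence between the laws of the samples is thus at most $Cnh^d\delta^\nu$, which is at most $1/2$ for small $c_1$. The two modes are at $L_r$ distance $\|\chi\|_rh^{\gamma'+d/r}$. Le Cam's two-point inequality [21] completes the proof. $\square$

Taking $\Lambda=\{\lambda\}$ shows that $\rho_r(\lambda)$ is the minimax exponent, for large $L$. We say that *adaptation over $\Lambda$ is possible in $L_r$* if the restriction of $\rho_r$ to $\Lambda$ is attainable.

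**Corollary 1.**

*(a) Adaptation over $\Lambda_0$ is possible in $L_r$ if and only if $r\le2$.*

*(b) For $2<S<\infty$, adaptation over $\{\lambda\in\Lambda_0:s<S\}$ is possible in $L_r$ if and only if $r\le2+3/(S-1)$.*

*(c) Adaptation over $\Lambda$ is possible in $L_\infty$ if and only if $\Lambda$ contains no pair $\lambda,\lambda'$ with $s<s'$ and $\gamma>\gamma'$.*

**Proof.** We treat (a) as the case $S=\infty$ of (b). If $r\le\nu$ throughout the collection, then $e_r(\gamma',\nu)\ge1/\nu>\rho_r(\lambda)$, and (2) holds.

Otherwise, choose $s<s'<S$ with $\nu<r$, and take $p=p'=\infty$. Then $\rho_r(\lambda')\to1/\nu'>1/\nu$ as $\beta'\to\infty$, so we can fix $\beta'$ with $\rho_r(\lambda')>1/\nu$. Since $r>\nu$, we have $e_r(\beta',\nu)<1/\nu$. Hence $\rho_r(\lambda)>e_r(\beta',\nu)$ for large $\beta$, and (2) fails.

For (c), note that $\rho_\infty(\lambda)=1/(\nu+d/\gamma)$. Condition (2) becomes

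$$\nu+d/\gamma'\le\max\{\nu+d/\gamma,\ \nu'+d/\gamma'\}.$$

It fails exactly when $\gamma>\gamma'$ and $\nu>\nu'$. $\square$

**Remark 1.** By the Borel–Cantelli lemma, (11) holds almost surely for all large $n$. The rates of Theorem 1(a) are therefore also almost sure rates.

**Remark 2.** The failure in Corollary 1(a) persists if the design is known to be uniform, the conditional densities are log-concave, and the joint density has any fixed number $N$ of bounded derivatives. Indeed, its proof allows $\beta'\ge N$ and $s-1\ge N$. Then $h,b\ge\delta^{1/N}$ in the construction of $P_0$ and $P_1$, so the partial derivatives of their densities up to order $N$ are bounded uniformly in $n$.

**Remark 3.** In [7], smoothness is imposed on the derivative $\partial_yf(y,x)$ of the joint density. Suppose that this function lies in a Hölder ball of order $\sigma>1$ on $\mathbb R\times D$, and that (A.1) and (A.4) hold. By the implicit function theorem, the law belongs to a class with $\lambda=(\sigma,\infty,\sigma+1)$. These parameters are totally ordered. Hence one estimator has uniform risk $O((\log n)^{2d+5}n^{-\sigma/(2\sigma+d+3)})$ for all $\sigma>1$, and it does not estimate the marginal density. The obstruction appears when the two regularities vary separately.

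## 4. On a General Estimation Method: Full Adaptivity in the Quadratic Risk

For the quadratic risk, adaptation needs neither Besov classes nor an assumption on the design. Let $\mathcal F$ be any countable family of measurable functions from $D$ to $[-1,1]$, with weights satisfying $\sum_{\theta\in\mathcal F}e^{-\Delta(\theta)}\le1$.

For each pair of integers $0\le j\le\ell$ and $0\le i\le4\ell$, take a maximizer over $\mathcal F$ of $\hat G_j(\theta;D)-2^i\Delta(\theta)/n$. Let $\hat{\mathcal F}$ be the set of these maximizers. For $0\le j\le\ell$, let $\tilde\theta_j$ maximize $\tilde G_j(\cdot\,;D)$ over $\hat{\mathcal F}$.

Let $\|\cdot\|_{(n)}$ be the empirical $L_2$ norm of the second half of the sample, and put $\tau_j=\ell(2^{3j}/n)^{1/2}$. We set $\tilde\Theta=\tilde\theta_{\hat\jmath}$, where $\hat\jmath$ is the smallest $j$ such that

$$\|\tilde\theta_j-\tilde\theta_{j'}\|_{(n)}\le\tau_{j'}\quad\text{for all }j\le j'\le\ell.$$

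This estimator does not use $s$, $L$ or $P_X$.

**Theorem 2.** *Suppose that (A.1) and (A.2) hold, the law of $X$ being arbitrary. Then, with $C$ depending only on $s$ and $L$,*

$$\mathbb E\|\tilde\Theta-\Theta\|_X^2\le C\inf_{\theta\in\mathcal F}\Big\{\|\theta-\Theta\|_X^2+\Big(\frac{\Delta(\theta)+\ell^2}n\Big)^{2/\nu}\Big\}.$$

**Proof.** Fix $\theta\in\mathcal F$, and put $\eta=\{(\Delta(\theta)+\ell^2)/n\}^{1/\nu}$ and $\varepsilon=\|\theta-\Theta\|_X+\eta$. Since the loss is bounded, we may assume that $\eta\le1$ and that $n$ is large.

The level $j=j(\eta,\nu)$ is at most $\ell$, and some $i\le4\ell$ satisfies $C_02^{3j}\le2^i\le2C_02^{3j}$. By Lemma 1 and (6), the set $\hat{\mathcal F}$ contains a function within $C\varepsilon$ of $\Theta$ in $\|\cdot\|_X$.

Now condition on the first half of the sample. The set $\hat{\mathcal F}$ has at most $C\ell^2$ elements, so Lemma 1 gives

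$$\|\tilde\theta_j-\Theta\|_X\le C\{\varepsilon+2^{-j(s-1)}+\ell^{-1/2}\tau_j\},\qquad0\le j\le\ell.$$

By Bernstein's inequality, every difference $w$ of two elements of $\hat{\mathcal F}$ satisfies

$$\big|\|w\|_{(n)}^2-\|w\|_X^2\big|\le\|w\|_X^2/2+C\ell/n.\tag{12}$$

All these statements hold together with probability at least $1-n^{-2}$. We work on this event.

Let $C_1\ge1$, and let $j^*$ be the smallest $j\ge0$ with $\tau_j\ge C_1\varepsilon$. For large $n$ we have $j^*\le\ell$, because $\varepsilon\le3$ and $\tau_\ell\ge\ell$. For $j\ge j^*$,

$$2^{3j}\ge n\varepsilon^2/\ell^2\ge\varepsilon^{2-\nu},$$

so that $2^{-j(s-1)}\le\varepsilon$. Therefore

$$\|\tilde\theta_j-\Theta\|_X\le C(C_1^{-1}+\ell^{-1/2})\tau_j,\qquad j^*\le j\le\ell,$$

with $C$ independent of $C_1$. For $C_1$ and $n$ large, this bound and (12) imply that $\hat\jmath\le j^*$. Thus $\|\tilde\Theta-\tilde\theta_{j^*}\|_{(n)}\le\tau_{j^*}$, and a second use of (12) gives $\|\tilde\Theta-\Theta\|_X\le C\tau_{j^*}$.

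Finally, $\tau_{j^*}\le\max(\tau_0,\sqrt8\,C_1\varepsilon)$ and $\tau_0\le\eta$. The exceptional event contributes at most $4n^{-2}\le4\eta^2$ to the risk. $\square$

**Corollary 2.** *Let $\mathcal F$ be the family of Lemma A2. For all $\lambda\in\Lambda_0$, $L\ge1$ and $1\le r\le2$,*

$$\sup_{\mathcal P(\lambda,L)}\mathbb E\|\tilde\Theta-\Theta\|_r\le Cn^{-\beta/(\nu\beta+d)}.$$

*For $L$ large enough, this is the minimax order.*

**Proof.** Apply Theorem 2, (A.4) and Lemma A2 with $2^J\asymp n^{1/(\nu\beta+d)}$, noting that $\ell^2\le C2^{Jd}$. The lower bound is in Theorem 1(b). $\square$

## 5. Conclusions

Under (A.1)–(A.4), conditions (1) and (2) describe all the rate exponents that can be attained simultaneously for the conditional mode. When the regularities of the mode and of the density are both unknown, adaptation costs only a constant for $r\le2$, and a power of $n$ for $r>2$.

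The logarithmic factor in Theorem 1 has not been optimized. Our estimators involve exhaustive searches, and we make no claim of computational efficiency. The lower bounds use errors whose shape depends on $x$, so they do not cover the smaller model in which the errors are independent of $X$.

## Appendix A. Besov Spaces

Let $\beta>d/p$ and $m=\lfloor\beta\rfloor+1$, and let $\nabla_z^m$ be the difference of order $m$ with step $z$. The ball $B^\beta_{p,\infty}(L)$ consists of the restrictions to $D$ of the continuous functions $\theta$ on $\mathbb R^d$ such that

$$\|\theta\|_{B}:=\|\theta\|_{L_p(\mathbb R^d)}+\sup_{z\ne0}|z|^{-\beta}\|\nabla_z^m\theta\|_{L_p(\mathbb R^d)}\le L.$$

Suppose that $\theta$ is a sum of $M$ translates of $\delta\chi(\cdot/h)$ with disjoint supports, where $h\le1$. Then $\|\nabla_z^m\theta\|_{L_p}\le C\min(1,|z|/h)^m\delta(Mh^d)^{1/p}$, and so

$$\|\theta\|_B\le C\delta h^{-\beta}(Mh^d)^{1/p}.\tag{13}$$

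For each $N\ge1$, fix a compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$ of class $C^N$ [22]. We count the scaling functions in level $0$. If $N\ge m$ and $\|\theta\|_B\le L$, the vector $b_i$ of the coefficients at level $i$ satisfies

$$\|b_i\|_p\le C2^{-i(\beta+d/2-d/p)},\tag{14}$$

and the expansion converges uniformly [20]. Below, $\Theta$ is identified with an extension satisfying $\|\Theta\|_B\le L$.

**Lemma A1.** *If $\Theta\in B^\beta_{p,\infty}(L)$ and $\ell\ge\beta$, then, for all $k\ge0$,*

$$\Big(\sum_{Q\in\mathcal D_k}|Q|\operatorname{osc}(\Theta,Q)^p\Big)^{1/p}\le C2^{-k\beta},$$

*with a maximum if $p=\infty$. In particular, $\operatorname{osc}(\Theta,Q)\le C2^{-k\gamma}$ for $Q\in\mathcal D_k$.*

**Proof.** Take $N=m$, and let $\Theta_i$ be the part of the expansion at level $i$. Let $c_i(Q)$ be $2^{id/2}$ times the largest absolute coefficient at that level among the wavelets whose supports meet $Q$.

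For $i\le k$, the function $\Theta_i$ is within $C2^{(i-k)m}c_i(Q)$ of a Taylor polynomial of degree $m-1$ on $Q$. For $i>k$, we have $|\Theta_i|\le Cc_i(Q)$ on $Q$. The cubes of $\mathcal D_k$ that meet a given support have total measure at most $C2^{-d\min(i,k)}$. By (14) and Minkowski's inequality, the left side is therefore at most

$$C\sum_{i\le k}2^{(i-k)m}2^{-i\beta}+C\sum_{i>k}2^{-kd/p}2^{-i\gamma}\le C2^{-k\beta}.\qquad\square$$

The next statement is a form of the universal compression results of [23,24]. We include a proof of the version that we use.

**Lemma A2.** *There is a countable family $\mathcal F$ of functions from $D$ to $[-1,1]$, with weights satisfying $\sum e^{-\Delta(\theta)}\le1$, which depends only on $d$ and has the following property. Let $\beta>d/p$, and let $\Theta\in B^\beta_{p,\infty}(L)$ satisfy $|\Theta|\le1$ on $D$. For every integer $J\ge0$, some $\theta\in\mathcal F$ satisfies*

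$$\|\theta-\Theta\|_2\le C2^{-J\beta},\qquad\Delta(\theta)\le C2^{Jd}.$$

**Proof.** In the basis of class $C^N$, keep only the wavelets whose supports meet $D$. There are $n_i\asymp2^{id}$ of them at level $i$. Let $\pi_{N,J}$ be the law of an integer array indexed by these wavelets, with independent coordinates. A coordinate at level $i$ equals $0$ with probability $1-w_i$, and equals $k\ne0$ with probability $w_i/\{2|k|(|k|+1)\}$, where $w_i=2^{-1-2d(i-J)_+}$.

For integers $N\ge1$ and $J,M\ge0$, and a finitely supported array $z$, take the function with coefficients $2^{-M}z$ and truncate its values to $[-1,1]$. Give it the weight

$$-\log\pi_{N,J}(z)+N+J+M+3.$$

If a function arises several times, keep its smallest weight. This defines $\mathcal F$, and the summability condition holds.

Given $\Theta$ and $J$, take $N=m$, $M=\lceil J(\beta+d/2)\rceil$ and $a=2^{-M}$. Obtain $z$ by rounding $b/a$ towards zero, for each coefficient $b$ of $\Theta$. Put $p_0=\min(p,2)$ and $\alpha=p_0(\beta+d/2)-d>0$. Let $S_i$ be the sum of $|b/a|^{p_0}$ over the retained wavelets at level $i$. By (14), and Hölder's inequality if $p>2$,

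$$S_i\le C2^{Jd-(i-J)\alpha}.$$

In particular, $z$ is finitely supported. The squared error is at most

$$a^2\Big(\sum_{i\le J}n_i+\sum_{i>J}S_i\Big)\le C2^{-2J\beta}.$$

A coordinate at level $i$ with value $k$ contributes at most $2w_i+C\{1+(i-J)_+\}\log(1+|k|^{p_0})$ to $-\log\pi_{N,J}(z)$. The levels $i>J$ thus contribute at most

$$C\sum_{i>J}\{n_iw_i+(1+i-J)S_i\}\le C2^{Jd}.$$

By Jensen's inequality, a level $i\le J$ contributes at most $Cn_i\{1+\log(1+S_i/n_i)\}\le C2^{id}(1+J-i)$. These terms also sum to at most $C2^{Jd}$, and $N+J+M+3\le C2^{Jd}$. $\square$
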